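# Global-Position Tracking Control of Fully Actuated 3-D Bipedal Walking with Unknown Inertia and Ground Height via Learned Impact Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A walking robot can follow a smooth global-position trajectory exactly only if its foot landings leave the tracked velocity unchanged. Existing constructions of this impact invariance require the robot's inertia and the ground height. This paper removes both requirements for fully actuated bipeds with standard six-joint legs.

The first main contribution is an existence theorem valid for every mass distribution. Arbitrarily near each flat-footed posture that meets a mild reach condition, there is a posture with a descending foot direction whose impact changes neither the horizontal velocity nor the heading rate of the base.

The second main contribution is a controller that learns this direction while walking. It needs a compact set containing the inertial parameters, and horizontal footholds whose height errors are smaller than the kinematic margin of the plan. From initial states near the plan, it drives the position and heading errors to zero on straight or curved paths, with bounded torques and no excitation condition. Without disturbances, a variant has zero error on all but $20n+21$ steps, where $n$ is the number of joints.

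Conversely, impacts cannot be avoided on unseen ground, and any fixed landing with a moving ankle fails for almost every mass distribution. All results concern the usual rigid-impact model with exact state feedback. Friction, lift-off, zero-moment-point and torque limits are not imposed.

## 1 Introduction

A robot that shares space with people must be at the planned place at the planned time. Gu, Gao, Yao and Lee [1] call this task global-position tracking. They solve it locally for the hybrid model of a fully actuated three-dimensional (3-D) biped on a straight path. Their key step is to design the gait so that the forward base velocity does not jump at touchdown. Because this condition does not involve the desired timing, the gait and the global motion can be planned separately.

The condition does involve the inertia matrix and the touchdown posture. A payload changes the former, and an error in the ground height changes the latter. Feedback cannot undo the resulting velocity jump instantly, so an error is injected at every step. Modeling errors and irregular terrain are left as future work in [1].

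One challenge is existence. On unseen ground the foot may land at any instant of its descent, so invariance must hold throughout the descent. It is not evident that a given robot admits such a motion, even when its inertia is known.

Another challenge is learning. An adaptive controller plans with estimated parameters, and it breaks down if the estimate reaches a value for which no invariant landing exists. To allow large uncertainty, existence is needed for every mass distribution.

### 1.1 Related Work on Control with a Known Model

Impact invariance comes from the hybrid zero dynamics framework [2]. Morris and Grizzle [3] restore it by correcting the reference after each impact. We use their idea, but it does not suffice for a trajectory prescribed from outside. Gao et al. [4] extend [1] to curved paths and multi-domain gaits. Xiong, Reher and Ames [5] control the global position of an underactuated biped up to an invariant error set.

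The center of percussion has been used in gait design to reduce the transmission of impacts [6]. Yang and Posa [7] identify the velocity combinations that no contact impulse can change, and restrict feedback to them near an impact. In our problem the output is prescribed, and the landing must be chosen to protect it.

### 1.2 Related Work on Control under Uncertainty

The closest results are those of Gu and Yuan [8] and Kolathaya and Ames [9], who bound the error of hybrid walking models under parameter uncertainty. Chang et al. [10] adaptively reject sinusoidal disturbances, with application to unknown ground motion. Ground-height errors have been addressed by swing-leg retraction [11], nonholonomic virtual constraints [12] and robust orbital stabilization [13]. To our knowledge, no earlier result gives asymptotically exact global-position tracking through persistent impacts with unknown inertia.

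Our feedback law is that of Slotine and Li [14]. The estimators use two standard arguments: projected gradient descent with a moving target [15], and dimension reduction of the set of parameters consistent with the data, as in [16]. The new ingredients are the existence theorem and the landing construction, which allow these tools to give exact tracking.

### 1.3 Contributions

For the model and plans of Section 2, this study makes three contributions.

i) It proves that impact invariance is necessary, that impacts cannot vanish on unseen ground, and that a fixed landing with a moving ankle is invariant only for a null set of inertial parameters (Propositions 1 and 2).

ii) It proves that invariant landings exist for every mass distribution, under a purely kinematic reach condition (Theorem 1).

iii) It constructs a controller that asymptotically tracks position and heading with unknown inertia and foothold heights. An error bound also covers disturbances, impact-model errors and payload changes (Theorem 2). The parameter uncertainty need not be small, and the height uncertainty is limited only by kinematics.

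Section 2 formulates the problem. Section 3 gives the continuous-phase law, and Section 4 constructs the landings. Section 5 analyzes the closed loop, and Section 6 discusses its limitations. All proofs are in the appendix.

## 2 Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

### 2.1 Full-Order Robot Model

**Kinematics.** The robot has a trunk, two legs and an arbitrary upper-body tree. All $n$ joints are revolute and actuated. The hip centers lie on the trunk's $y$-axis, and the base is their midpoint.

Each leg has unit joint axes $\alpha_1,\dots,\alpha_6$ for ankle roll, ankle pitch, knee, hip pitch, hip roll and hip yaw. They are arranged in the standard way:

- The axes $\alpha_1\perp\alpha_2$ meet at the ankle center $A$. The axis $\alpha_1$ is fixed in the foot, parallel to the sole.
- The axes $\alpha_4\perp\alpha_5\perp\alpha_6$ meet at the hip center $H$. The axis $\alpha_6$ is parallel to the trunk's $z$-axis.
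- The axes $\alpha_2,\alpha_3,\alpha_4$ are normal to a plane containing $A$, the knee center $B$, and $H$. The lengths are $|B-A|=l_1$ and $|H-B|=l_2$.

With $U=H-A$, define

$$D_1=|\alpha_1\times U|^2,\quad D_2=\big((l_1+l_2)^2-|U|^2\big)\big(|U|^2-(l_1-l_2)^2\big),\quad D_3=|\alpha_6\times(\alpha_1\times U)|^2 .$$

These depend only on the trunk and foot poses. When all three are positive, the leg has eight real inverse-kinematics branches:

$$\alpha_2=\pm\frac{\alpha_1\times U}{\sqrt{D_1}},\quad B=A+\frac{l_1^2-l_2^2+|U|^2}{2|U|^2}U\pm\frac{\sqrt{D_2}}{2|U|^2}\,\alpha_2\times U,\quad \alpha_5=\pm\frac{\alpha_6\times(\alpha_1\times U)}{\sqrt{D_3}}. \tag{1}$$

The robot uses one fixed branch for each leg.

Write the trunk orientation as $R_z(\psi_b)R_x(\varphi_b)R_y(\vartheta_b)$ with $|\varphi_b|<\pi/2$. We use the coordinates $q=(g,r,f_1,f_2)$:

- $g=(x_b,y_b,\psi_b)$ is the *global pose*.
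- $r$ consists of the base height $z_b$, the angles $\varphi_b,\vartheta_b$ and the upper-body joint angles.
- $f_i=(p_i,z_i,o_i)$ is the pose of foot $i$. Here $p_i\in\mathbb R^3$ holds the horizontal ankle position and the foot yaw, $z_i$ is the ankle height, and $o_i\in\mathbb R^2$ is the tilt. The foot is *flat* if $o_i=0$.

Let $Q$ be the open set on which these angle charts are regular and $D_1,D_2,D_3>0$ for both legs. Compactness and limit points are understood modulo translations of the whole robot and full turns of yaw angles.

**Inertial parameters.** The vector $\beta\in\mathbb R^P$, with $P=10(n+1)$, lists the mass and the first and second mass moments of each link. Let $\mathcal P$ be the set of vectors for which each link's $4\times4$ moment matrix is positive definite. This open convex cone describes all solid links [17].

The controller knows only a compact set $\mathcal B\subset\mathcal P$ containing the parameters. By passing to its convex hull, we take $\mathcal B$ convex. To allow payload changes, the true value $\beta_k\in\mathcal B$ may depend on the step $k$.

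**Continuous-phase dynamics.** During step $k$, on $[T_{k-1},T_k]$, the stance foot is fixed. The free coordinates $x=(g,r,f_{sw})\in\mathbb R^n$, where $f_{sw}=(p,z,o)$ is the swing-foot pose, obey

$$M(q,\beta_k)\ddot x+C(q,\dot x,\beta_k)\dot x+N(q,\beta_k)=u+d(t). \tag{2}$$

The generalized force $u$ is an invertible linear function of the joint torques. The unknown disturbance satisfies $|d|\le\bar d$. The matrix $\dot M-2C$ is skew-symmetric, and $M,C,N$ are linear in $\beta$.

**Impact dynamics.** At touchdown the swing foot, with velocity $\xi=\dot f_{sw}^-$, stops in its current pose. The other foot is released. The momentum conjugate to the remaining coordinates $a=(g,r,f_{st})$ is conserved up to an unknown error $|\nu_k|\le\bar\nu$:

$$M_{aa}(q,\beta_k)(\dot a^+-\dot a^-)=M_{af}(q,\beta_k)\,\xi+\nu_k . \tag{3}$$

Here $M_{aa}$ and $M_{af}$ are blocks of the floating-base inertia matrix. For $\nu_k=0$ this is the rigid impact law used in [1].

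**Switching surface.** Foothold $k$ is horizontal, and it stops the ankle at an unknown height $Z_k$. The switching surface $z=Z_k$ is active from a planned time $t_k'$, at which the foot is taken to be over the foothold. The robot trips if $z(t_k')\le Z_k$. Otherwise $T_k$ is the first later time at which $z=Z_k$. We set $T_0=0$.

### 2.2 Desired Motion and Tracking Error

A higher-level planner supplies a motion $q_d(t)$ and times $0=t_0<t_1'<t_1<t_2'<\cdots$. It needs no dynamic model. Let $z_k^d$ be the planned height of the landing ankle at $t_k$. A *terrain* is any sequence with $|Z_k-z_k^d|\le\Delta$.

**Definition 1 (Reach condition).** Take a posture with both feet flat and a designated landing leg. Keeping $g$ and the stance foot fixed, set $\varphi_b=0$ and move the base to the height of the landing ankle. The *reach condition* holds if the stance hip then lies in the interior of
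$$\{X:\ |l_1-l_2|\le|X-A_{st}|\le l_1+l_2\}.$$

The robot never assumes this lowered posture, and joint limits play no role in the definition. For $l_1=l_2$ and a level pelvis, the condition is automatic whenever the height of the hip above the stance ankle exceeds the height difference between the feet.

We make three assumptions on the plan.

**(P1)** The velocity $\dot q_d$ is Lipschitz, and $\|\dot q_d\|\le v$ with $v>0$. Consecutive planned times are at least $T>0$ apart, and $t_k-t_{k-1}\le\bar T$. On $[t_{k-1},t_k]$ the stance foot is flat and at rest, and the feet alternate. On $[t_k',t_k]$ the swing ankle is not below $z_k^d$.

**(P2)** For some $\rho>\Delta$, the *tube* $\{q:\|q-q_d(t)\|\le\rho\text{ for some }t\}$ lies in a compact subset of $Q$.

Fix any tolerance $0<\eta\le(\rho-\Delta)/4$. Consider the postures obtained from $q_d(t_k)$, $k\ge1$, by changing each ankle height by at most $\Delta$ and the stance foot's $p$ by at most $2\eta$. Let $\mathcal C$ be their closure, with each posture labeled by its landing leg.

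**(P3)** The reach condition holds on $\mathcal C$.

The path may turn, climb, stop and reverse. The global-position tracking error is $e=g-g_d(t)$.

### 2.3 Control Objective

The controller measures $q$ and $\dot q$ and detects touchdowns. It knows the plan, the kinematics, $\mathcal B$, $\Delta$, $\bar d$ and $\bar\nu$. An initial state is *admissible* if the stance foot has its planned pose, $\|q(0)-q_d(0)\|\le\eta$ and $\|\dot q(0)\|\le v$.

The objective is to achieve $e,\dot e\to0$ on every terrain, with bounded torques and with $\|q-q_d\|\le\rho$.

## 3 Continuous-Phase Control

At the start of step $k$, the controller holds an estimate $\hat\beta_k\in\mathcal B$. It generates a reference $x^*(t)$ that begins at the measured state, as described in Section 4.3. Fix $\lambda>0$ and put

$$\tilde x=x-x^*,\qquad w=\dot x^*-\lambda\tilde x,\qquad s=\dot x-w .$$

Define the regressor $Y$ by $Y\beta=M(q,\beta)\dot w+C(q,\dot x,\beta)w+N(q,\beta)$. We apply the law of [14], with the estimate frozen during the step:

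$$u=Y\hat\beta_k-K_ks,\qquad K_k>0. \tag{4}$$

The closed loop is

$$M\dot s+Cs+K_ks=Y(\hat\beta_k-\beta_k)+d,\qquad \dot{\tilde x}=-\lambda\tilde x+s, \tag{5}$$

with $s=\tilde x=0$ at $T_{k-1}^+$. The energy $E=\frac12s^TMs$ satisfies

$$\dot E=-K_k|s|^2+s^T\big(Y(\hat\beta_k-\beta_k)+d\big). \tag{6}$$

## 4 Impact Invariance Construction for Landing Design

### 4.1 Impact Invariance and Its Necessity

Let $G(q,\beta)$ consist of the three rows of $M_{aa}^{-1}M_{af}$ that belong to $g$. Partition its columns as $[G_p\ \ G_z\ \ G_o]$ according to $\xi=(\dot p,\dot z,\dot o)$. For $\nu_k=0$, the jump of $\dot g$ is $G\xi$.

**Definition 2 (Invariant landing).** A landing $(q,\xi)$ is *invariant* for $\beta$ if $G(q,\beta)\xi=0$.

The first of these three equations corresponds to condition (A3) of [1].

The next two propositions take $\beta$ constant and $\nu_k=0$. Call a walk *proper* if it never trips, stays in the tube with bounded $\dot q$ and $u$, has step durations bounded away from zero, and has $T_k\le t_k'+\bar T$.

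**Proposition 1 (Necessity of invariance and of impacts).**

(a) *If a component of $e$ tends to zero along a proper walk, then the same component of $G(q(T_k),\beta)\xi_k$ tends to zero.*

(b) *Let $\Delta>0$, and fix $\beta$, $d$ and the initial state. Suppose a deterministic causal controller, which may know $\beta$ but senses the ground only by touchdown, produces a unique proper walk on every terrain. Then on some terrain every touchdown has $\dot z\le-2\Delta/\bar T$.*

**Proposition 2 (Failure of fixed landings).** *Fix $\bar q\in Q$ and a landing velocity $\bar\xi$ for which the ankle center moves. The first component of $G(\bar q,\beta)\bar\xi$ vanishes only for a Lebesgue-null set of $\beta\in\mathcal P$. For every other $\beta$, the error in $x_b$ does not tend to zero along any proper walk whose landings have a limit point $(\bar q,c\bar\xi)$ with $c\ne0$.*

Asymptotic tracking of fixed virtual constraints as in [1], at a speed bounded away from zero, produces such a limit point. Adapting only the continuous-phase law therefore cannot give exact tracking. The landing must adapt as well.

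### 4.2 Existence for Every Mass Distribution

Call $q$ *regular* for $\beta$ if $\det G_p(q,\beta)\neq0$. At a regular posture, a landing with $\dot o=0$ is invariant exactly when

$$\dot p=\Sigma(q,\beta)\,\dot z,\qquad \Sigma:=-G_p^{-1}G_z . \tag{7}$$

Equation (7) prescribes the direction of descent. It leaves the descent speed and the trunk velocity free.

For a flat-footed posture $q$, let the *slice* $\mathcal S(q)\subset Q$ consist of the postures obtained by varying only $z_b,\varphi_b,\vartheta_b$ and the landing foot's $p$. The global pose, the stance foot and the landing height remain fixed.

**Theorem 1 (Existence of invariant landings).** *Let $q\in Q$ be flat-footed and satisfy the reach condition. For every $\beta\in\mathcal P$, the regular postures are open and dense in $\mathcal S(q)$.*

**Rationale of proof.** Lay the landing leg out so that its six axes and the base lie in one horizontal plane. No joint of this leg can then change $g$ to first order, so stopping the foot has a purely kinematic effect on $\dot g$. There $\det G_p=-1$, whatever the masses are. Analytic continuation carries this information back to ordinary postures. We handle the kinematic singularities in between by multiplying over all inverse-kinematics branches. ∎

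**Corollary 1 (Uniform regularity).** *Under (P1)–(P3), there are $\mu\in(0,\eta]$ and $S>0$ with the following property. For every $q\in\mathcal C$ and $\beta\in\mathcal B$, there is $q^\circ\in\mathcal S(q)$ with $\|q^\circ-q\|\le\eta$ such that the closed $\mu$-ball about $q^\circ$ is regular for $\beta$. On this ball, the entries of $\Sigma$ and $\partial\Sigma/\partial q$ are bounded by $S$. Finitely many offsets $q^\circ-q$ suffice.*

### 4.3 Reference Generation

A single regular posture need not cover all possible ground heights. We therefore search the height interval in short strokes, each obeying (7). The posture is changed only at heights already found to be free.

Set

$$\ell=\frac{\mu}{10S+4},\qquad J=\max\Big\{1,\Big\lceil\frac{2\Delta}{\ell}\Big\rceil\Big\},\qquad \tau=\min\Big\{\frac T3,\frac{\mu}{4v}\Big\}. \tag{8}$$

In step $k$, let $\zeta_j=z_k^d+\Delta-(j-1)\ell$ for $1\le j\le J$. Form $q_j$ from $q_d(t_k)$ by giving the stance foot its measured $p$ and height, and the landing ankle the height $\zeta_j$. Let $q_j^\circ$ be the posture that Corollary 1 assigns to $(q_j,\hat\beta_k)$.

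Let $x^\uparrow(t)$ be the planned free coordinates with the swing ankle raised by $\Delta+\ell$. We write $q^*$ for $x^*$ together with the actual stance-foot pose. The reference has three parts, and it is abandoned at touchdown.

**Recovery and swing.** On $[T_{k-1},t_k-2\tau]$, with $\sigma=t-T_{k-1}$,

$$x^*=x^\uparrow+\chi_0(\sigma)\,(x-x^\uparrow)(T_{k-1})+\chi_1(\sigma)\,(\dot x-\dot x^\uparrow)(T_{k-1}^+). \tag{9}$$

For $\sigma\le\tau_0$ we take $\chi_0=(1-\sigma/\tau_0)^2(1+2\sigma/\tau_0)$ and $\chi_1=\sigma(1-\sigma/\tau_0)^2$. Both functions vanish afterward. The constant $\tau_0\le\tau$ is specified in Appendix A.4. After the recovery, $g^*=g_d$ for the rest of the step.

**Approach.** On $[t_k-2\tau,t_k-\tau]$, the pair $(r^*,f_{sw}^*)$ is a convex combination of its value in $x^\uparrow(t)$ and its starting value in the first stroke. The weight of the latter rises from 0 to 1 along a cubic with zero end slopes.

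**Landing.** Divide $[t_k-\tau,t_k]$ into $2J-1$ equal intervals, used alternately for strokes and transfers. In stroke $j$:

- $r^*$ has its value in $q_j^\circ$, and $o^*=0$.
- $z^*$ goes from $\zeta_j+\ell$ down to $\zeta_j-2\ell$ and then up to $\zeta_j$, along two rest-to-rest cubics of equal duration.
- $p^*$ starts from its value in $q_j^\circ$ and solves $\dot p^*=\Sigma(q^*,\hat\beta_k)\dot z^*$.

In the following transfer, $o^*=0$ and $z^*=\zeta_j=\zeta_{j+1}+\ell$. The pair $(r^*,p^*)$ moves along a straight line, with rest-to-rest cubic timing, to the start of the next stroke.

### 4.4 Parameter Update

The measured impact defines a matrix $W_k$ by

$$W_k\beta=M_{aa}(q,\beta)(\dot a^+-\dot a^-)-M_{af}(q,\beta)\xi .$$

By (3), $W_k\beta_k=\nu_k$. The *gradient rule* is

$$\hat\beta_{k+1}=\operatorname{Proj}_{\mathcal B}\Big(\hat\beta_k-\gamma\int_{T_{k-1}}^{T_k}Y^Ts\,dt-\gamma W_k^TW_k\hat\beta_k\Big), \tag{10}$$

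where $\operatorname{Proj}$ is the Euclidean projection. It uses neither accelerations nor contact forces.

For constant parameters and $d=\nu_k=0$, we also consider the *exact rule*. Let $\mathcal A_k\subset\mathbb R^P$ be the affine set of vectors that satisfy (2) and (3) along the motion recorded through impact $k$. Choose any $\hat\beta_{k+1}\in\mathcal B\cap\mathcal A_k$. This set contains the true parameter.

## 5 Stability Analysis

### 5.1 Boundedness of Posture, Foot Placement and Torque

We first show that the walk continues however wrong the estimates are.

**Proposition 3 (Boundedness).** *Under (P1)–(P3), there are positive constants $\tau_0$, $K_*$ and $\bar u$ with the following property. Take any gains $K_k\ge K_*$, sequences $\beta_k,\hat\beta_k\in\mathcal B$, disturbances within their bounds, terrain and admissible initial state. Then:*

(a) *The robot never trips, and each touchdown occurs during a stroke. In particular, $T_k\in[t_k-\tau,t_k]$.*

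(b) *Each foot lands within $2\eta$ of its planned horizontal coordinates and yaw.*

(c) *At all times $\|q-q_d\|\le\rho$ and $|u|\le\bar u$. Moreover, $\dot q$, $\dot s$, $Y$ and $W_k$ are bounded uniformly over all these choices.*

### 5.2 Main Theorem

Write $[\dot g]_k$ for the jump of $\dot g$ at $T_k$.

**Theorem 2 (Adaptive global-position tracking).** *Let $\mathcal B\subset\mathcal P$ be compact and convex, and assume (P1)–(P3). Apply (4) with $K_k\ge K_*$ and the reference of Section 4.3. There are constants $\gamma_*,C_*>0$ such that the following hold for every terrain, admissible initial state and $\hat\beta_1\in\mathcal B$.*

(a) *Under the gradient rule with $0<\gamma\le\gamma_*$, for all $\beta_k\in\mathcal B$, all disturbances within their bounds and all $m\ge1$,*

$$\begin{aligned}\int_0^{T_m}\big(|e|^2+|\dot e|^2\big)dt+\sum_{k\le m}|[\dot g]_k|^2\le C_*\Big[&|e(0)|^2+|\dot e(0)|^2+\frac{|\hat\beta_1-\beta_1|^2}{\gamma}\\&+\sum_{k\le m}\Big(\frac{|\beta_{k+1}-\beta_k|}{\gamma}+|\nu_k|^2+\frac1{K_k}\int_{T_{k-1}}^{T_k}|d|^2dt\Big)\Big].\end{aligned} \tag{11}$$

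(b) *If the right side of (11) is bounded in $m$, then $e(t)\to0$ and $\dot e(t)\to0$. For constant parameters and $\nu_k=0$, this holds with the fixed gain $K_k=K_*$ when $d\in L^2$. With $K_k=K_*k^2$, it holds for every $d$ with $|d|\le\bar d$.*

(c) *For constant parameters and $d=\nu_k=0$, the exact rule gives $e\equiv0$ on all but at most $2P+1=20n+21$ steps.*

**Rationale of proof.** Every planned landing is invariant for the current estimate. A jump of $\dot g$ therefore requires either a continuous-phase tracking error or a mispredicted impact. Up to the disturbance terms, either event moves the estimate closer to the truth under (10). The squared parameter error is thus a single Lyapunov function for both sources of error. The estimate need not converge to the true value. ∎

**Remark 1 (Decoupling of the planning levels).** In [1], the global trajectory can be planned without reference to the impact map. Theorem 2 extends this separation to the footsteps and the whole nominal motion. The inertia enters reference generation only through the offsets of Corollary 1 and the direction (7).

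## 6 Discussions

The results give matching necessary and sufficient mechanisms. On unseen ground, impacts persist and must become invariant (Proposition 1). At a regular posture this leaves one direction of flat descent, and it cannot be fixed in advance (Proposition 2). Under the reach condition, such postures exist for every mass distribution (Theorem 1), and the direction can be learned (Theorem 2).

Only the global pose converges to the plan. The other coordinates stay in the tube and absorb the impacts and height errors. As $\eta$ is arbitrary, foot placement can be made as accurate as desired, at the cost of more strokes. One stroke suffices when $2\Delta\le\ell$.

The main limitation is the contact model, which is shared with the stability analysis in [1]. The stance foot is assumed to hold, the landing foot stops in its touchdown pose, and the trailing foot leaves freely. We do not prove that the contact forces and impulses meet unilateral, friction or zero-moment-point constraints. The bound $\bar u$ may be large when $\mathcal B$ or $\Delta$ is large, or when $\eta$ is small.

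Unknown foothold slopes and measurement noise are not covered. The exact rule and the growing gains would be sensitive to noise, so (10) with a fixed gain is the natural version to implement. No simulations or experiments are reported.

## 7 Conclusions

For the fully actuated rigid-impact model with standard legs, exact global-position tracking needs neither the inertia nor the ground height. Under a kinematic reach condition, every mass distribution admits landings that preserve the horizontal velocity and heading rate of the base. A once-per-step parameter update learns such landings from the walking itself and yields asymptotic tracking of every plan that satisfies (P1)–(P3).

## Appendix: Proofs of All Propositions and Theorems

### A.1 Proof of Proposition 1

(a) Along a proper walk, $|\ddot e|\le L$ between impacts for some $L$. Suppose $|e_i|\le\epsilon$ on a step, and let $\delta>0$ be smaller than every step duration. By Taylor's formula, the one-sided derivatives at both ends of the step satisfy $|\dot e_i|\le2\epsilon/\delta+L\delta/2$.

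Let $k\to\infty$ and then $\delta\to0$. It follows that the jump of $\dot e_i$ tends to zero. Since $\dot g_d$ is continuous, this jump is component $i$ of $G\xi_k$.

(b) Suppose $Z_1,\dots,Z_{k-1}$ have been chosen. Until touchdown $k$, the motion does not depend on $Z_k$. Consider the motion for the lowest ground, $Z_k=z_k^d-\Delta$. Since no terrain causes a trip, $z(t_k')>z_k^d+\Delta$.

For $|Z-z_k^d|\le\Delta$, let $t(Z)$ be the first time after $t_k'$ at which $z=Z$. This function is decreasing, and its variation is at most $\bar T$. It is therefore differentiable almost everywhere, with $\int|dt/dZ|\,dZ\le\bar T$. At some interior point, $|dt/dZ|\le\bar T/(2\Delta)$.

Differentiating $z(t(Z))=Z$ at that point gives $\dot z\le-2\Delta/\bar T$. Choose it as $Z_k$ and continue by induction. ∎

### A.2 Proof of Proposition 2

The first component of $G\bar\xi$ is rational in $\beta$. For the first claim it suffices to find one $\beta\in\mathcal P$ at which it is nonzero.

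Let $v_\xi$ be the velocity field of the links when the landing foot moves with $\bar\xi$ and $a$ is fixed. Let $v_h$ be the field when $\dot a=h$ and that foot is fixed. Then

$$h^TM_{af}\bar\xi=\int v_h\cdot v_\xi\,dm .$$

The field $v_\xi$ vanishes off the landing leg. On that leg, $v_h$ depends only on the trunk's twist. Thus $M_{af}\bar\xi$ is a wrench $(F,L)$ on the trunk, taken about the base. It depends linearly on the landing leg's parameters and on no others.

**Choice of the leg.** Under $v_\xi$, the thigh rotates about $H$. Suppose its angular velocity is nonzero. The map $h\mapsto v_h(H)$ is onto $\mathbb R^3$, and hence so is $h\mapsto v_h(X)$ for thigh points $X$ near $H$. Choose such a point off the rotation axis. Then $v_h(X)\cdot v_\xi(X)\neq0$ for some $h$.

If the thigh is at rest, the shank rotates about the knee at a nonzero rate, because the ankle center moves. Let $X$ be the shank's midpoint, and let $h$ correspond to a rotation of the ankle pitch joint alone. Both velocities at $X$ are nonzero multiples of $\alpha_2\times(B-A)$.

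In either case, a point mass at $X$ gives a nonzero wrench. By linearity and the openness of $\mathcal P$, some solid leg does too. Fix this leg and all other links except the trunk.

**Choice of the trunk.** Eliminating the other coordinates from (3) gives the jump of the trunk's twist as $(I_{tr}+I_0)^{-1}(F,L)$. Here $I_{tr}$ is the trunk's spatial inertia, and $I_0$ does not depend on it. By scaling $I_{tr}$ up, it suffices that $I_{tr}^{-1}(F,L)$ gives the base a nonzero $x$-velocity.

Let the trunk have mass $m_{tr}$, center of mass at offset $c$ from the base, and central rotational inertia $I_c$. That velocity is

$$F_x/m_{tr}-(c\times\mathbf e_x)^TI_c^{-1}(L-c\times F).$$

Suppose it vanished for all choices. Varying $m_{tr}$ gives $F_x=0$. The matrices $I_c^{-1}$ fill an open set of symmetric matrices, so $L=c\times F$ for every $c$ not parallel to $\mathbf e_x$. This forces $F=L=0$, a contradiction.

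The second claim follows from Proposition 1(a) and continuity. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Fix $\beta\in\mathcal P$.

**A formula valid at singular postures.** Take the landing foot as the floating base, and let $\theta$ be the vector of joint angles. Suppose this foot is flat and $\xi=(\dot p,0,0)$. The impact law reads $M_{\theta\theta}(\dot\theta^+-\dot\theta^-)=M_{\theta p}\dot p$. Hence

$$G_p=-\frac{\partial g}{\partial p}+\frac{\partial g}{\partial\theta}M_{\theta\theta}^{-1}M_{\theta p},\qquad \frac{\partial g}{\partial p}=\begin{bmatrix}1&0&-(y_b-A_y)\\0&1&x_b-A_x\\0&0&1\end{bmatrix}. \tag{12}$$

All links are solid, so $M_{\theta\theta}$ is positive definite for every $\theta$. The joint angles and the foot yaw range over a compact torus. Therefore $M_{\theta\theta}^{-1}M_{\theta p}$ is bounded, on all branches and also at kinematic singularities.

Only the six landing-leg joints contribute to $\partial g/\partial\theta$. Let $b$ be the base point and $\mathbf j$ the trunk's unit $y$-axis. A unit rotation rate about an axis $\alpha$ through a point $X$ gives

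$$\dot b=\alpha\times(b-X),\qquad \dot\psi_b=\frac{\alpha_z-\mathbf j_z\,(\mathbf j\cdot\alpha)}{1-\mathbf j_z^2},\qquad \mathbf j_z=\sin\varphi_b. \tag{13}$$

**A product over all branches.** Extend the slice to the connected set

$$\widehat{\mathcal S}=\{(z_b,\varphi_b,\vartheta_b,p)\}=\mathbb R\times(-\pi/2,\pi/2)\times\mathbb R\times\mathbb R^3 .$$

The six functions $D_i$, three for each leg, are real analytic on $\widehat{\mathcal S}$. They are positive at $q$, so their zero sets are nowhere dense. Let $\Lambda$ be the product of $|U|^2D_1D_3$ over both legs.

By (12) and (13), the quantity $(\det M_{\theta\theta})^3\det G_p$ is a polynomial in the sines and cosines of the leg joint angles. Its coefficients are analytic on $\widehat{\mathcal S}$. Those sines and cosines are dot and triple products of the joint axes, the vectors $(B-A)/l_1$ and $(H-B)/l_2$, and the foot and trunk frames.

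After substituting (1), the quantity becomes a polynomial in the six signed roots $\pm\sqrt{D_i}$. Its coefficients are analytic functions divided by powers of $\Lambda$. The product over all $64$ sign choices is even in each root. Thus, wherever all six $D_i$ are positive,

$$\prod_{\text{branches}}(\det M_{\theta\theta})^3\det G_p=\Phi/\Lambda^\kappa \tag{14}$$

for some integer $\kappa$ and some $\Phi$ analytic on all of $\widehat{\mathcal S}$.

Suppose $\det G_p$ vanished, on the robot's branch, on a nonempty open subset of $\mathcal S(q)$. Then $\Phi$ would vanish identically. It therefore suffices to find one point at which all six $D_i$ are positive and all $64$ factors are nonzero.

**The laid-out leg.** Keep the landing foot flat at its height, and choose the leg's joint angles in order:

1. Choose ankle roll so that $\alpha_2$ is horizontal.
2. Choose ankle pitch so that the shank points along $\alpha_1$.
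3. Straighten the knee.
4. Choose hip pitch so that $\alpha_5$ points along the leg.
5. Choose hip roll so that $\alpha_6$ is parallel to $\alpha_2$.
6. Choose hip yaw so that $\mathbf j$ points along the leg.

Then choose $p$ so that $g$ has its prescribed value. All six axes and the base now lie in one horizontal plane, and $\varphi_b=0$. By (13), $\partial g/\partial\theta=0$. The stance hip is at the point described in Definition 1.

**Nearby nonsingular points.** Perturb the ankle pitch, knee and hip roll slightly so that the landing leg has $D_1,D_2,D_3>0$. Restore $g$ by adjusting $p$. By the reach condition, the stance leg has $D_2\ge0$ in a neighborhood of the resulting point of $\widehat{\mathcal S}$. A further, arbitrarily small, perturbation in $\widehat{\mathcal S}$ makes its three $D_i$ positive.

This produces a sequence of points with $64$ real branches. Along one choice of branches, the landing leg tends to the laid-out leg.

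By (1), all branches of that leg have the same axis lines, except for the knee axis. The two possible knee axes have the same limit, because $D_2\to0$ and $|U|\to l_1+l_2$. Hence (13) gives $\partial g/\partial\theta\to0$ on every branch. By (12), $\det G_p\to-1$ on every branch.

Thus $\Phi\not\equiv0$, which proves density. Openness follows from continuity. ∎

**Proof of Corollary 1.** For each $(q_0,\beta_0)\in\mathcal C\times\mathcal B$, Theorem 1 gives an offset $\delta$ in the slice coordinates with $\|\delta\|<\eta$ and $\det G_p(q_0+\delta,\beta_0)\ne0$. By continuity, there are $\mu_0\in(0,\eta]$ and $c_0>0$ such that $|\det G_p(\cdot,\beta)|\ge c_0$ on the $\mu_0$-ball about $q+\delta$, for all $(q,\beta)$ near $(q_0,\beta_0)$.

Take a finite subcover of $\mathcal C\times\mathcal B$, and the smallest $\mu_0$ and $c_0$. All the balls lie in the closure of the tube, where $G$ and its derivatives are bounded. This bounds $\Sigma$ and $\partial\Sigma/\partial q$. ∎

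### A.4 Proof of Proposition 3

**Constants.** On the tube and for $\beta\in\mathcal B$, the floating-base inertia matrix lies between $m_1I$ and $m_2I$, with $m_1>0$.

In the landing part, $\|\dot x^*\|$ has a bound $V_0$ that depends only on $v,\eta,S,\ell,J$ and $\tau$. By (3), there is $V\ge v$ such that an impact in the tube with $\|\dot q^-\|\le V_0+1$ gives $\|\dot q^+\|\le V$. Put

$$\tau_0=\min\{\tau,\ \eta/(V+v)\}.$$

From (8) we have $\ell\le\mu/4$, $v\tau\le\mu/4$ and $5S\ell\le\mu/2$, where $\mu\le\eta$.

**Induction hypothesis.** At the start of step $k$, assume the following.

- $T_{k-1}\in[t_{k-1}-\tau,t_{k-1}]$ and $\|\dot q^+\|\le V$.
- The free coordinates are within $\Delta+2\eta$ of the plan.
- The stance foot differs from its planned foothold by at most $2\eta$ in $p$, $\Delta$ in height and $\ell/2$ in tilt.

An admissible initial state satisfies these conditions for $k=1$.

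**The reference is well defined.** We have $|\zeta_j-z_k^d|\le\Delta$, so $q_j\in\mathcal C$. During stroke $j$, the posture $q^*$ differs from $q_j^\circ$ by at most $v\tau$ in $g$, $\ell/2$ in stance tilt and $2\ell$ in $z$.

The variation of $z^*$ over the stroke is $5\ell$. While $q^*$ remains in the $\mu$-ball, $p^*$ therefore moves by at most $5S\ell\le\mu/2$. So $q^*$ never leaves the ball, and the equation for $p^*$ is solvable throughout the stroke.

The pieces of $x^*$ join with continuous velocity. Their velocities and accelerations have uniform bounds.

**The reference stays near the plan.** In (9), $0\le\chi_0\le1$ and $|\chi_1|\le\tau_0$. The deviation from the plan in this part is at most $\Delta+2\eta+\tau_0(V+v)\le\Delta+3\eta$.

In the landing part, the deviations from $q_d(t_k)$ are at most $\eta$ in $r$, $\eta+\mu/2$ in $p$ and $\Delta+2\ell$ in $z$. The plan moves by at most $2v\tau\le\eta/2$ on $[t_k-2\tau,t_k]$. These bounds also cover the approach, by convexity.

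The stance foot is within $\Delta+2\eta+v\tau$ of the plan. Altogether, $\|q^*-q_d\|\le\Delta+3\eta$.

**Tracking of the reference.** Let $s_0=\min\{1,\lambda\ell\}/2$. As long as $|s|\le s_0$, Eq. (5) gives

$$|\tilde x|\le\ell/2,\qquad|\dot{\tilde x}|\le1. \tag{15}$$

Then $\|q-q_d\|<\rho$, and the operator norm of $Y$ is at most a constant $\bar Y$ that does not depend on $K_k$.

Put $F_0=\bar Y\operatorname{diam}\mathcal B+\bar d$. By (6), $E$ decreases whenever $|s|>F_0/K_k$. Since $E$ starts at zero,

$$K_k|s|\le\sqrt{m_2/m_1}\,F_0 . \tag{16}$$

Choose $K_*>\sqrt{m_2/m_1}\,F_0/s_0$. Then $|s|$ never reaches $s_0$, so (15) and (16) hold throughout the step. With (4) and (5), they bound $u$ and $\dot s$ independently of $K_k$.

**Touchdown.** The recovery ends before $t_k'$, and the approach begins after $t_k'$. By (P1), $z^*\ge z_k^d+\Delta+\ell$ on $[t_k',t_k-\tau]$. By (15), there is no trip or touchdown on this interval.

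Suppose stroke $j$ ends without a touchdown. Its lowest point shows that $Z_k<\zeta_j-3\ell/2$. In the next transfer $z\ge\zeta_j-\ell/2$, so no touchdown occurs there.

For $j=J$ the same inequality would give $Z_k<z_k^d-\Delta$, since $\zeta_J\le z_k^d-\Delta+\ell$. This is impossible, so the touchdown occurs during a stroke.

**Closing the induction.** At touchdown, the landing foot's errors are at most $\eta+\mu/2+\ell/2\le2\eta$ in $p$, $\Delta$ in height and $\ell/2$ in tilt. The coordinates $g$, $r$ and the released foot are within $\Delta+2\eta$ of the plan.

Finally, $\|\dot q^-\|\le V_0+1$, and so $\|\dot q^+\|\le V$. This closes the induction and bounds $W_k$. ∎

### A.5 Proof of Theorem 2

Unmarked integrals run over step $k$, whose duration is at most $2\bar T$. Let $\bar W$ bound the operator norm of $W_k$. The letter $c$ denotes constants independent of $k$, $K_k$, $\gamma$ and the choices listed in Proposition 3. Define

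$$\epsilon_k^2=E(T_k^-)+\int|s|^2dt+|W_k\hat\beta_k|^2\quad(k\ge1),\qquad\epsilon_0^2=|e(0)|^2+|\dot e(0)|^2 .$$

**Error across an impact.** By (5) and the Cauchy–Schwarz inequality,

$$\sup|\tilde x|+|\dot{\tilde x}(T_k^-)|+\Big(\int|\dot{\tilde x}|^2dt\Big)^{1/2}\le c\,\epsilon_k. \tag{17}$$

The definition of $W_k$ gives

$$\dot a^+-\dot a^-=M_{aa}(q,\hat\beta_k)^{-1}\big(M_{af}(q,\hat\beta_k)\xi+W_k\hat\beta_k\big).$$

Touchdown occurs during a stroke, where $G(q^*,\hat\beta_k)\dot f^*_{sw}=0$ by (7). Therefore

$$|[\dot g]_k|\le\big|G(q,\hat\beta_k)\xi-G(q^*,\hat\beta_k)\dot f^*_{sw}\big|+\frac{|W_k\hat\beta_k|}{m_1}\le c\,\epsilon_k . \tag{18}$$

**Error within a step.** During strokes $g^*=g_d$. Hence (17) and (18) give $|e(T_k)|+|\dot e(T_k^+)|\le c\,\epsilon_k$. By (9), throughout step $k$,

$$e=\tilde x_g+\chi_0\,e(T_{k-1})+\chi_1\,\dot e(T_{k-1}^+), \tag{19}$$

where $\tilde x_g$ is the $g$-part of $\tilde x$. It follows that

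$$\int\big(|e|^2+|\dot e|^2\big)dt+|[\dot g]_k|^2\le c\,(\epsilon_k^2+\epsilon_{k-1}^2). \tag{20}$$

This holds for either update rule.

**Proof of (a).** Let $\tilde\beta_k=\hat\beta_k-\beta_k$ and $\Gamma_k=\int Y^Ts\,dt+W_k^TW_k\hat\beta_k$. Integrating (6) and using Young's inequality gives

$$\tilde\beta_k^T\int Y^Ts\,dt\ \ge\ E(T_k^-)+\frac{K_k}2\int|s|^2dt-\frac1{2K_k}\int|d|^2dt .$$

Since $W_k\tilde\beta_k=W_k\hat\beta_k-\nu_k$,

$$\tilde\beta_k^TW_k^TW_k\hat\beta_k\ \ge\ \tfrac12|W_k\hat\beta_k|^2-\tfrac12|\nu_k|^2 .$$

Also,

$$|\Gamma_k|^2\le4\bar T\bar Y^2\int|s|^2dt+2\bar W^2|W_k\hat\beta_k|^2 .$$

Set

$$\gamma_*=\min\Big\{\frac{K_*}{8\bar T\bar Y^2},\frac1{4\bar W^2}\Big\},\qquad c_1=\tfrac12\min\{1,K_*\}.$$

Projection onto $\mathcal B$ does not increase the distance to $\beta_k$. Expanding $|\tilde\beta_k-\gamma\Gamma_k|^2$ therefore gives

$$|\hat\beta_{k+1}-\beta_k|^2\le|\tilde\beta_k|^2-\gamma c_1\epsilon_k^2+\gamma\Big(|\nu_k|^2+\frac1{K_k}\int|d|^2dt\Big).$$

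Moreover,

$$|\tilde\beta_{k+1}|^2\le|\hat\beta_{k+1}-\beta_k|^2+2\operatorname{diam}\mathcal B\;|\beta_{k+1}-\beta_k| .$$

Summing these inequalities bounds $\sum_{k=0}^m\epsilon_k^2$ by a constant times the bracket in (11). Together with (20), this proves (11).

**Proof of (b).** If the bracket is bounded, then $\epsilon_k\to0$. By Proposition 3, $|\dot s|\le L$ for some $L>0$.

Suppose $|s|=\delta$ at some time in step $k$. Since $s$ starts at zero, the preceding interval of length $\delta/(2L)$ lies within the step, and $|s|\ge\delta/2$ on it. Hence $\delta^3\le8L\epsilon_k^2$.

Thus the suprema of $|s|$, $|\tilde x|$ and $|\dot{\tilde x}|$ over step $k$ tend to zero. Equation (19) and its derivative give $e,\dot e\to0$. In the two listed cases, the disturbance sum is at most $K_*^{-1}\int_0^\infty|d|^2dt$ and $2\bar T\bar d^2K_*^{-1}\sum k^{-2}$, respectively.

**Proof of (c).** Put $\mathcal A_0=\mathbb R^P$. The sets $\mathcal A_k$ are nested, nonempty and affine, and $\hat\beta_k\in\mathcal A_{k-1}$. If $\hat\beta_k\notin\mathcal A_k$, the dimension drops at step $k$. This happens at most $P$ times.

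In every other step, $W_k\hat\beta_k=0$, and the actual motion satisfies (2) with $\hat\beta_k$ in place of the true parameter. Combining this with (4) gives

$$M(q,\hat\beta_k)\dot s+C(q,\dot x,\hat\beta_k)s+K_ks=0,\qquad s(T_{k-1}^+)=0 .$$

So $s\equiv0$ and $\epsilon_k=0$. By (20), $e\equiv0$ on step $k$ unless $k=1$, $\epsilon_k\ne0$ or $\epsilon_{k-1}\ne0$. There are at most $2P+1$ such steps. ∎
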